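# From wave controllability to geodesic rays via time domain decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-overlapping alternating Schwarz method in time, with one interface $\Gamma\in(0,T)$, for the exact controllability of the wave equation on a closed manifold. The control coefficient $b$ is smooth and satisfies the geometric control condition. The contraction factor is at least the largest ratio, over all rays, of the integrals of $b^2$ before and after $\Gamma$. On an orientable surface of negative curvature, with $b^2$ nonconstant and both time intervals long, this ratio gives the contraction factor up to a relative error $e^{-cT}$. The critical interface is then $\frac{a_-}{a_-+a_+}T+O(1)$, where $a_\pm$ are the extreme long-time averages of $b^2$ along rays. In negative curvature and higher dimension, the formula holds with error $o(T)$. On the round sphere with a potential, the ray prediction can fail at leading order.

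## 1 Introduction

Since the work of Rauch and Taylor [20] and of Bardos, Lebeau and Rauch [1], the controllability of waves has been understood through rays, each of which should meet the control region. Time domain decomposition has a separate history. Lagnese and Leugering [13] developed it for hyperbolic problems, with transmission conditions that mix the state and the adjoint state. Plain Dirichlet conditions were later analyzed for parabolic optimal control [8, 9, 15].

Cocquet and Lu [3] recently applied the Dirichlet algorithm to a controllability problem. For the semi-discrete heat equation controlled on the whole domain, they found an explicit critical interface between $T/2$ and $T$. The margin beyond $T/2$ comes from dissipation. We ask what determines the critical interface when there is no dissipation, and whether the rays alone decide it.

Let $\Omega$ be a smooth closed connected Riemannian manifold of dimension $n\ge2$. Let $b$ and $V\ge0$ be smooth real functions, with $V=0$ allowed, and consider
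$$\partial_t^2y-\Delta y+Vy=bu\quad\text{in }Q:=(0,T)\times\Omega .$$
Set $a:=b^2$, $\Lambda:=\sqrt{-\Delta+V}$ and $U(t):=e^{-it\Lambda}$. The state $Y:=\partial_ty-i\Lambda y$ belongs to the real Hilbert space $H:=\{\phi\in L^2(\Omega;\mathbb C):\operatorname{Im}\phi\perp\ker\Lambda\}$, and $\frac12\|Y\|^2$ is the energy. Under the constraints $\partial_tY+i\Lambda Y=bu$ and $Y(0)=Y_0$, and for $\gamma,\nu>0$, the penalized problem and the controllability problem are
$$\min_u\ \frac\gamma2\|Y(T)\|^2+\frac\nu2\|u\|^2_{L^2(Q)},\tag{P1}$$
$$\min_u\ \frac\nu2\|u\|^2_{L^2(Q)}\quad\text{s.t.}\quad Y(T)=0.\tag{P2}$$

We assume throughout the geometric control condition: every geodesic meets $\{b\neq0\}$. By [1, 20], there are then $T_0,c_0>0$ such that, for every interval $I$ with $|I|\ge T_0$,
$$E_I(\phi):=2\int_I\|b\operatorname{Re}U(t)\phi\|^2dt\ \ge\ c_0|I|\,\|\phi\|^2,\qquad\phi\in H.\tag{1}$$
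In particular, (P2) has a unique solution on each such interval.

Let $\Phi_t$ be the geodesic flow on the unit cotangent bundle $S^*\Omega$, and regard $a$ as a function on $S^*\Omega$. We compare the contraction factor $\rho_{\rm P2}$ of the algorithm with
$$\rho_{\rm ray}:=\max_{z\in S^*\Omega}\frac{\int_0^\Gamma a(\Phi_tz)\,dt}{\int_\Gamma^Ta(\Phi_tz)\,dt}.$$
The condition $\rho_{\rm ray}<1$ says that every ray receives more control after the interface than before it. It is always necessary for geometric convergence (Theorem 3).

Our main result is an almost exact converse (Theorem 4). On an orientable surface of negative curvature, if $a$ is nonconstant and $\Gamma$, $T-\Gamma$ are large, then
$$\rho_{\rm ray}\le\rho_{\rm P2}\le(1+e^{-cT})\,\rho_{\rm ray}.$$
This estimate covers all frequencies. Some geometric hypothesis is needed: on the sphere, an arbitrarily small potential can move the critical interface by a fixed fraction of $T$ without changing the rays (Theorem 5).

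The closest earlier results concern a single time interval. Dehman and Lebeau [5] showed that, for fixed $T$, the controllability Gramian is a pseudodifferential operator whose symbol is a ray integral. Humbert, Privat and Trélat [12] found the long-time observability constant up to $o(T)$. For smooth $b$ on the surfaces above, and under a condition on finitely many eigenspaces, our argument gives that constant up to $O(e^{-cT})$.

Section 2 compares waves with rays over long times. Section 3 applies this comparison to the algorithm, and Section 4 gives examples.

## 2 Relation between waves and rays

Constants may depend on $\Omega$, $b$ and $V$. We write $H[\mu,\mu']$ for the spectral subspace of $H$ on which $\mu\le\Lambda\le\mu'$, and
$$W_I(\phi):=\frac1{|I|}\int_I\langle aU(t)\phi,U(t)\phi\rangle\,dt .$$
For $\mu>0$ and $\phi\in H[\mu,\infty)$, we have
$$\big|E_I(\phi)-|I|\,W_I(\phi)\big|\le\|a\|_\infty\,\mu^{-1}\|\phi\|^2.\tag{2}$$
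Indeed, the difference is $\operatorname{Re}\int_I\int_\Omega a\,(U(t)\phi)^2$. The inner integral is the time derivative of $i\int_0^\infty\int_\Omega a\,(e^{-r\Lambda}U(t)\phi)^2\,dx\,dr$, whose modulus is at most $\|a\|_\infty\|\phi\|^2/(2\mu)$.

We use four known results.

**(F1) Egorov's theorem and the sharp Gårding inequality** [11]. There is a linear quantization $\operatorname{Op}$ of smooth real functions on $S^*\Omega$ by self-adjoint pseudodifferential operators of order $0$, with $\operatorname{Op}(1)=\mathrm{Id}$ and the following properties. The operators $\operatorname{Op}(a)-a$ and $\operatorname{Op}(p)^2-\operatorname{Op}(p^2)$ have order $-1$. For some integer $L$, for $\mu\ge1$, unit $\phi\in H[\mu,\infty)$ and $t$ in a fixed bounded set,
$$|\langle\operatorname{Op}(p)U(t)\phi,U(t)\phi\rangle-\langle\operatorname{Op}(p\circ\Phi_t)\phi,\phi\rangle|\le C\|p\|_{C^L}\,\mu^{-1},$$
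$$\langle\operatorname{Op}(p)\phi,\phi\rangle\ge\min p-C\|p\|_{C^L}\,\mu^{-1}.$$
Since $\operatorname{Op}(1)=\mathrm{Id}$, the norm of $p$ may be taken modulo constants.

**(F2) Gluing of rays** [7]. In negative curvature, there are $C_0,c>0$ with the following property. For all $x,y\in S^*\Omega$, there exist $z\in S^*\Omega$ and $|s|\le C_0d(x,y)$ such that
$$d(\Phi_{-t}z,\Phi_{-t}x)+d(\Phi_{t+s}z,\Phi_ty)\le C_0e^{-ct}d(x,y),\qquad t\ge0.$$
For nearby points, this is the local product structure. Distant points reduce to that case, since strong unstable leaves are dense, uniformly by compactness.

**(F3) Integrals over closed geodesics** [4, 10]. In negative curvature, a smooth function on $\Omega$ whose integral over every closed geodesic vanishes is zero.

**(F4) The Dyatlov–Jin–Nonnenmacher estimate** [6]. Let $\Omega$ be an orientable surface of negative curvature, and let $q\in C_c^\infty(T^*\Omega)$ not vanish identically on $S^*\Omega$. With $\operatorname{Op}_h$ the semiclassical quantization, for all small $h$ and all $w\in H^2(\Omega)$,
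$$\|w\|\le C_q\|\operatorname{Op}_h(q)w\|+C_q\frac{\log(1/h)}h\|(-h^2\Delta-1)w\| .$$

Let $A_+(t)$ and $A_-(t)$ be the maximum and minimum over $z$ of $\int_0^ta(\Phi_sz)\,ds$. Let $a_+$ and $a_-$ be the maximum and minimum of $\int a\,d\mathsf m$ over invariant probability measures $\mathsf m$. Then $A_\pm(t)/t\to a_\pm$, and the geometric control condition gives $a_->0$. We take $T_0$ large enough that $A_-(T_0)>0$.

In negative curvature, (F3) shows that $a_-<a_+$ unless $a$ is constant. Moreover, (F2) joins any two ray segments while changing the integral of $a$ over each by $O(1)$. Hence $A_+-C$ is superadditive and $A_-+C$ is subadditive, which gives
$$a_+t\le A_+(t)\le a_+t+C,\qquad a_-t-C\le A_-(t)\le a_-t.\tag{3}$$

In this geometry, Egorov's theorem follows waves of frequency $\mu$ only for times of order $\log\mu$. The next result shows that inequalities between ray integrals pass to waves for much longer, up to a power of $\mu$.

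**Theorem 1.** *Let $\Omega$ have negative curvature. There are $C>0$ and $\beta\in(0,1)$ with the following property. Let $T,\mu\ge1$, and let $\sigma:\mathbb R\to\mathbb R$ have bounded variation and vanish outside $[0,T]$. Then every unit $\phi\in H[\mu,\infty)$ satisfies*
$$\int\sigma(t)\langle aU(t)\phi,U(t)\phi\rangle\,dt\ \ge\ \min_z\int\sigma(t)a(\Phi_tz)\,dt-C\operatorname{Var}(\sigma)\,T\mu^{-\beta}.$$

The proof builds a time-dependent version of the sub-actions of ergodic optimization [14]. Penalizing jumps to make them Lipschitz is an idea found in Su and Thieullen [22]. Modifying a symbol by a coboundary is familiar from the damped wave equation [21].

*Proof.* Normalize $\operatorname{Var}(\sigma)=1$, so that $|\sigma|\le1$, and call the minimum $m$. Fix $\tau\ge C_0\operatorname{diam}S^*\Omega$ with $C_0e^{-c\tau}\le1/2$.

*Step 1: broken rays.* A broken ray is a right-continuous path $\zeta:\mathbb R\to S^*\Omega$ that follows the flow except at finitely many times $t_1<t_2<\cdots$, at least $\tau$ apart. Let $D(\zeta)$ be the sum of its jump distances, and let $J(\zeta):=\int\sigma(t)a(\zeta(t))\,dt$. We claim that
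$$J(\zeta)+KD(\zeta)\ge m,\tag{4}$$
with $K$ independent of $T$, $\sigma$ and $\zeta$.

Apply (F2) to $x=\zeta(t_1-)$ and $y=\zeta(t_1)$, and put $\delta:=d(x,y)$. With $t_2=\infty$ if there is only one break, define
$$\zeta'(t):=\Phi_{t-t_1}z\quad(t<t_2+s),\qquad\zeta'(t):=\zeta(t-s)\quad(t\ge t_2+s).$$
This removes the first break and increases the next jump by at most $\delta/2$. Thus $D(\zeta')\le D(\zeta)-\delta/2$. Also,
$$J(\zeta')=\int_{-\infty}^{t_1}\sigma\,a(\zeta')\,dt+\int_{t_1}^{t_1+s}\sigma\,a(\zeta')\,dt+\int_{t_1}^\infty\sigma(t+s)\,a(\zeta'(t+s))\,dt .$$
In the first and third integrals, the argument of $a$ is within $C_0\delta e^{-c|t-t_1|}$ of $\zeta(t)$. Furthermore, $\|\sigma(\cdot+s)-\sigma\|_{L^1}\le|s|\le C_0\delta$. Hence $|J(\zeta')-J(\zeta)|\le C_1\delta$.

With $K:=2C_1$, removing a break does not increase $J+KD$. Removing them all leaves a true ray, which proves (4).

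*Step 2: dynamic programming.* Let $N:=\lceil T/\tau\rceil$ and $f_k(z):=\int_0^\tau\sigma(k\tau+t)a(\Phi_tz)\,dt$. Set $v_N:=0$ and
$$v_k(z):=\min_{z'}\big\{Kd(z,z')+f_k(z')+v_{k+1}(\Phi_\tau z')\big\},\qquad0\le k<N.$$
Each $v_k$ is $K$-Lipschitz, and the choice $z'=z$ gives
$$f_k+v_{k+1}\circ\Phi_\tau-v_k\ge0 .$$
The successive minimizers define a broken ray, so $v_0\ge m$ by (4).

*Step 3: quantization.* For $0<\varepsilon\le1$, mollify $v_k$ to a function $w_k$ with $|w_k-v_k|\le C\varepsilon$, with $C^L$ norm modulo constants at most $C\varepsilon^{-L}$, and with $w_N=0$. Put $S_k:=\langle\operatorname{Op}(w_k)U(k\tau)\phi,U(k\tau)\phi\rangle$. Applying (F1) over one step of length $\tau$, we obtain
$$\int_{k\tau}^{(k+1)\tau}\sigma(t)\langle aU(t)\phi,U(t)\phi\rangle\,dt+S_{k+1}-S_k\ge-C(\varepsilon+\varepsilon^{-L}\mu^{-1}).$$
Likewise $S_0\ge m-C(\varepsilon+\varepsilon^{-L}\mu^{-1})$, while $S_N=0$. Summing over $k$ and taking $\varepsilon=\mu^{-1/(L+1)}$ completes the proof. ∎

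Theorem 1 gives no useful information when the frequency is small compared with $T$. For such waves we show that, on a surface, they cannot do as well as the extreme rays.

**Theorem 2.**

*(i) For any $\Omega$ and any $\varepsilon>0$, there is $\mu_0$ such that*
$$a_--\varepsilon\le W_I(\phi)\le a_++\varepsilon$$
*for $|I|\ge\mu_0$ and all unit $\phi\in H[\mu_0,\infty)$.*

*(ii) Let $\Omega$ be an orientable surface of negative curvature, and let $a$ be nonconstant. There are $\eta,\mu_0>0$ such that*
$$a_-+\eta\le W_I(\phi)\le a_+-\eta$$
*for all $I$ and all unit $\phi\in H[\mu_0,e^{\eta|I|}]$.*

*Proof.* By time translation, it suffices to consider intervals starting at $0$. Take $t_k\to\infty$ and unit $\phi_k\in H[k,\infty)$, and write $\lambda_k(t):=U(t)\phi_k$. By (F1), along a subsequence,
$$\frac1{t_k}\int_0^{t_k}\langle\operatorname{Op}(p)\lambda_k,\lambda_k\rangle\,dt\longrightarrow\int p\,d\mathsf m$$
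for all smooth $p$, where $\mathsf m$ is an invariant probability measure. Since $a_-\le\int a\,d\mathsf m\le a_+$, statement (i) follows by contradiction.

If (ii) fails, we can choose $\phi_k\in H[k,e^{t_k/k}]$ so that $\int a\,d\mathsf m$ equals $a_+$ or $a_-$. Note that $t_k\ge k\log k$, so that $t_k\to\infty$.

We first show that $\mathsf m$ has full support. Fix a smooth real $p\not\equiv0$, and let $P:=\operatorname{Op}(p)$. Apply (F4) to $q=\chi(|\xi|)\,p(x,\xi/|\xi|)$, where $\chi\in C_c^\infty(0,\infty)$ and $\chi(1)=1$. Then $\operatorname{Op}_h(q)=\chi(h\Lambda)P+O(h)$. With $h=1/\omega$ and $\omega$ large, we get
$$\|w\|\le C\|Pw\|+C\log\omega\,\|(\Lambda-\omega)w\|$$
for $w\in H[\omega-1,\omega+1]$. Here the potential contributes $O(h\log(1/h))\|w\|$, which has been absorbed.

The estimate extends to every $w\in H^1(\Omega)$, because the component outside this spectral window has norm at most $\|(\Lambda-\omega)w\|$. Consequently, for large $k$,
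$$\|w\|\le C\|Pw\|+C\frac{t_k}k\|(\Lambda-\omega)w\|,\qquad w\in H[k,e^{t_k/k}],\quad\omega\in\mathbb R.$$
For $\omega\notin[k-1,e^{t_k/k}+1]$, this last inequality is immediate.

We now use the Fourier argument of Burq and Zworski [2]. Fix $0\ne\psi\in C_c^\infty(0,1)$, and take $w=\int e^{it\omega}\psi(t/t_k)\lambda_k(t)\,dt$. Applying $\Lambda-\omega$ replaces $\psi$ by $-i\psi'/t_k$. Squaring, integrating in $\omega$ and using Plancherel's theorem gives
$$t_k\le C\int_0^{t_k}\|P\lambda_k\|^2dt+Ct_kk^{-2}.$$
Thus $\int p^2d\mathsf m>0$. As $p$ is arbitrary, $\mathsf m$ has full support.

We conclude by the subordination argument of ergodic optimization [19]. Suppose that $\int a\,d\mathsf m=a_+$, the other case being symmetric. Put
$$g_t:=\int_0^t(a-a_+)\circ\Phi_s\,ds,\qquad v:=\sup_{t\ge0}g_t .$$
By (3), $0\le v\le C$. We have $v\ge g_t+v\circ\Phi_t$, and both sides have the same integral against $\mathsf m$. They are therefore equal almost everywhere, so $g_t\ge-C$ almost everywhere.

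By continuity and full support, $g_t\ge-C$ everywhere. Hence $a_-=a_+$, which contradicts (F3). ∎

## 3 Time domain decomposition

With $u=\nu^{-1}b\operatorname{Re}\lambda$, the optimality system of (P1) is
$$\partial_tY+i\Lambda Y=\nu^{-1}a\operatorname{Re}\lambda,\qquad\partial_t\lambda+i\Lambda\lambda=0,\tag{S}$$
with $Y(0)=Y_0$ and $Y(T)+\gamma^{-1}\lambda(T)=0$. The value $\gamma=\infty$ gives the system for (P2).

Let $I_1:=(0,\Gamma)$ and $I_2:=(\Gamma,T)$, with $T-\Gamma\ge T_0$. At iteration $\ell$, the algorithm called AS1 in [3] solves (S) on $I_1$ and then on $I_2$, under the conditions
$$\begin{aligned}Y_1^\ell(0)&=Y_0,&\lambda_1^\ell(\Gamma)&=\lambda_2^{\ell-1}(\Gamma),\\Y_2^\ell(\Gamma)&=Y_1^\ell(\Gamma),&Y_2^\ell(T)+\gamma^{-1}\lambda_2^\ell(T)&=0.\end{aligned}\tag{S-AS1}$$

Write $\lambda_2^\ell(t)=U(t)\phi^\ell$ and $G_j\phi:=\int_{I_j}U(-t)\,a\operatorname{Re}U(t)\phi\,dt$. The operator $G_j$ is symmetric on $H$, with quadratic form $E_{I_j}/2$. Duhamel's formula gives
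$$(G_2+\nu\gamma^{-1})\phi^\ell=-G_1\phi^{\ell-1}-\nu Y_0 .$$
By (1), $G_2+\nu\gamma^{-1}$ defines an equivalent inner product, in which the error operator is self-adjoint. Its norm and spectral radius therefore coincide. For the two problems, they are
$$\rho_{\rm P1}=\sup_{\|\phi\|=1}\frac{E_{I_1}(\phi)}{E_{I_2}(\phi)+2\nu/\gamma},\qquad\rho_{\rm P2}=\sup_{\|\phi\|=1}\frac{E_{I_1}(\phi)}{E_{I_2}(\phi)}.\tag{5}$$

The algorithm converges geometrically, uniformly in the initial error, exactly when its factor is below one. It diverges for some initial guesses when the factor exceeds one.

Both $\rho_{\rm P2}$ and $\rho_{\rm ray}$ are nondecreasing in $\Gamma$. We define the critical interface $\Gamma_*(T)$ as the supremum of the $\Gamma\le T-T_0$ with $\rho_{\rm P2}<1$. We define $\Gamma_{\rm ray}(T)$ from $\rho_{\rm ray}$ in the same way.

**Theorem 3.** *For any $\Omega$, $\rho_{\rm P1}$ increases to $\rho_{\rm P2}$ as $\gamma\to\infty$, and*
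$$\rho_{\rm P2}\ge\rho_{\rm ray}\ge\frac\Gamma{T-\Gamma}.$$
*In particular, $\Gamma_*(T)\le\Gamma_{\rm ray}(T)\le T/2$.*

*Proof.* The first statement follows from (5). For $z\in S^*\Omega$, take unit wave packets $\phi_k\in H[k,\infty)$ that concentrate at $z$. By (2) and (F1), $E_{I_j}(\phi_k)\to\int_{I_j}a(\Phi_tz)\,dt$. Hence $\rho_{\rm P2}\ge\rho_{\rm ray}$.

For the last inequality, integrate $\int_{I_1}a\circ\Phi_t\,dt\le\rho_{\rm ray}\int_{I_2}a\circ\Phi_t\,dt$ against the Liouville measure. ∎

The limit $\gamma\to\infty$ thus commutes with the decomposition, as in [3]. The equal splitting, which always works there, never gives a strict contraction for (P2). We now turn to the upper bound.

**Theorem 4.** *Let $\Omega$ have negative curvature, and set $\theta:=a_-/(a_-+a_+)$.*

*(i) We have $\rho_{\rm P2}/\rho_{\rm ray}\to1$ as $\min(\Gamma,T-\Gamma)\to\infty$, and $\Gamma_*(T)/T\to\theta$ as $T\to\infty$. Moreover, $\theta<1/2$ unless $a$ is constant.*

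*(ii) If $\Omega$ is an orientable surface and $a$ is nonconstant, there are $c,T_1>0$ such that*
$$\rho_{\rm ray}\le\rho_{\rm P2}\le(1+e^{-cT})\,\rho_{\rm ray}\qquad\text{whenever }\min(\Gamma,T-\Gamma)\ge T_1 .$$
*In this case, $\Gamma_*(T)=\theta T+O(1)$.*

*Proof.* All limits are taken as $\min(\Gamma,T-\Gamma)\to\infty$.

*Step 1: reduction to a quadratic form.* Use (F2) to join a maximizing ray on $I_1$ to a minimizing ray on $I_2$. Together with (3), this gives
$$\frac{a_+\Gamma-C}{a_-(T-\Gamma)+C}\le\rho_{\rm ray}\le\frac{a_+\Gamma+C}{a_-(T-\Gamma)-C}.\tag{6}$$
So $r:=\rho_{\rm ray}(T-\Gamma)/\Gamma$ tends to $a_+/a_-$, and $r\ge1$ by Theorem 3. Define
$$R(\phi):=r\,\frac{E_{I_2}(\phi)}{|I_2|}-\frac{E_{I_1}(\phi)}{|I_1|}.$$
By (1) and (5), for any $\delta\ge0$,
$$R(\phi)\ge-\delta\|\phi\|^2\ \text{ on }H\quad\Longrightarrow\quad\rho_{\rm P2}\le(1+\delta/c_0)\,\rho_{\rm ray}.\tag{7}$$

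*Step 2: the first eigenspaces.* Fix $\mu_0>0$. Write $\phi=\sum_j\phi_j+\phi'$, where $\phi'\in H[\mu_0,\infty)$ and the $\phi_j$ are the components for the distinct eigenvalues $\omega_j<\mu_0$ of $\Lambda$.

Expand $2\operatorname{Re}U(t)\phi$ into the terms $e^{-it\omega_j}\phi_j$, $U(t)\phi'$ and their conjugates. The inner product of two terms with separated frequencies has a time integral bounded independently of $I$. For instance, $\|\int_Ie^{\pm it\omega_j}U(t)\phi'\,dt\|\le2\|\phi'\|/(\mu_0-\omega_j)$. Using (2) for $\phi'$, we find
$$\frac{E_I(\phi)}{|I|}=e(\phi)+W_I(\phi')+O_{\mu_0}\Big(\frac{\|\phi\|^2}{|I|}\Big).\tag{8}$$
Here $e(\phi):=\sum_j\langle a\phi_j,\phi_j\rangle$, with the term for $\omega_j=0$, if present, counted twice.

Applying (1) and (8) to $\phi-\phi'$ on long intervals shows that $e(\phi)\ge c_0\|\phi-\phi'\|^2$. Therefore
$$R(\phi)\ge(r-1)c_0\|\phi-\phi'\|^2+rW_{I_2}(\phi')-W_{I_1}(\phi')-o(1)\|\phi\|^2.\tag{9}$$

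Choose $\mu_0$ as in Theorem 2(i). Since $ra_--a_+\to0$, we obtain $R(\phi)\ge-(C\varepsilon+o(1))\|\phi\|^2$. As $\varepsilon$ is arbitrary, (7) gives $\rho_{\rm P2}/\rho_{\rm ray}\to1$. The rest of (i) follows from (6), monotonicity in $\Gamma$, and (F3).

*Step 3: frequencies below an exponential threshold.* Assume the hypotheses of (ii). Take $\eta$ from Theorem 2(ii), and set $\mu:=e^{\eta T/2}$. Fix $\varepsilon$ small compared with $\eta$, and then a value of $\mu_0$ valid for both parts of Theorem 2.

Let $\phi\in H[0,\mu]$. One of $I_1$, $I_2$ has length at least $T/2$. Apply Theorem 2(ii) on that interval and Theorem 2(i) on the other. Once both intervals are long, either case gives
$$rW_{I_2}(\phi')-W_{I_1}(\phi')\ge\tfrac\eta2\|\phi'\|^2 .$$
Also, $r-1\to a_+/a_--1>0$. These two positive terms absorb the error in (9), so
$$R\ge0\quad\text{on }H[0,\mu].$$

*Step 4: frequencies above the threshold.* Apply Theorem 1 with $\sigma=r\mathbf 1_{I_2}/|I_2|-\mathbf 1_{I_1}/|I_1|$. Its variation is bounded, and the minimum over rays is zero by the definition of $\rho_{\rm ray}$. With (2), we get
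$$R(\phi)\ge-CT\mu^{-\beta}\|\phi\|^2\quad\text{on }H[\mu/2,\infty).$$

*Step 5: joining the two ranges.* Choose smooth nonnegative functions with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ on $[-\frac12,\frac12]$ and $\chi_1=0$ outside $[-1,1]$. The operators $X_j:=\chi_j(\Lambda/\mu)$ commute with $U(t)$ and with $\operatorname{Re}$.

Since $[\Lambda,b]$ is bounded, $\|[U(t),b]\|\le C|t|$. Fourier inversion of $\chi_1$ and $1-\chi_2$ then gives $\|[X_j,b]\|\le C/\mu$. Hence
$$\|bw\|^2=\sum_j\|X_jbw\|^2=\sum_j\|bX_jw\|^2+O(\mu^{-1})\|w\|^2 .$$
By Steps 3 and 4,
$$R(\phi)=R(X_1\phi)+R(X_2\phi)+O(\mu^{-1})\|\phi\|^2\ge-CTe^{-\beta\eta T/2}\|\phi\|^2 .$$
Now (7) gives the estimate in (ii).

Finally, this estimate and (6) give $\rho_{\rm P2}<1$ at $\Gamma=\theta T-C'$ and $\rho_{\rm P2}>1$ at $\Gamma=\theta T+C'$, for a fixed large $C'$ and all large $T$. ∎

The same proof applies to the observability constant.

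**Corollary.** *Let $\Omega$ be an orientable surface of negative curvature. Assume that $\langle a\phi,\phi\rangle>a_-$ for every unit eigenfunction $\phi$ of $\Lambda$. Then, for some $c>0$ and all large $T$,*
$$A_-(T)-e^{-cT}\le\inf_{\|\phi\|=1}E_{(0,T)}(\phi)\le A_-(T).$$

*Proof.* The hypothesis forces $a$ to be nonconstant. Wave packets give the upper bound. For the lower bound, set $R(\phi):=(E_{(0,T)}(\phi)-A_-(T)\|\phi\|^2)/T$. Since $A_-(T)\le a_-T$, formula (8), the hypothesis and Theorem 2(ii) give $R\ge0$ on $H[0,\mu]$ for large $T$. Steps 4 and 5 then apply with $\sigma=\mathbf 1_{(0,T)}/T$. ∎

For nonconstant $a$, Theorem 2(ii) shows that the hypothesis of the corollary needs to be checked on only finitely many eigenspaces.

## 4 Examples

We illustrate Theorem 4 and its hypotheses on three examples, all treated analytically.

**A thin collar.** On a closed orientable hyperbolic surface, take two disjoint simple closed geodesics, and let $0<\kappa<1$. Choose $\kappa\le a\le1$, with $a=\kappa$ on the first geodesic and $a=1$ outside a thin collar around it that avoids the second. Then $a_-=\kappa$ and $a_+=1$, so
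$$\Gamma_*(T)=\frac\kappa{1+\kappa}\,T+O(1).$$
Every fraction in $(0,1/2)$ is thus obtained by weakening the control on a set of arbitrarily small area. The corollary also applies here, by unique continuation for eigenfunctions.

**A constant coefficient.** Let $b=1$ and $\Gamma=T/2$, so that $\rho_{\rm ray}=1$. Let $\omega>0$ be an eigenvalue of $\Lambda$. A real unit eigenfunction, multiplied by a suitable phase, gives $E_I=\int_I(1+\sin2\omega t)\,dt$. If $2\omega\Gamma$ is an odd multiple of $\pi$, then
$$\rho_{\rm P2}\ge\frac{\omega\Gamma+1}{\omega\Gamma-1}.$$
The error is at least of order $1/T$, so constant $a$ must be excluded from Theorem 4(ii).

**The round sphere.** On $\mathbb S^2$, write $\bar p$ for the average of $p$ along the geodesic flow, extended to be homogeneous of degree zero. A potential makes waves drift slowly from one great circle to another. This effect is known from Weinstein's averaging method [23] and from Macià and Rivière [17]. Here it separates $\Gamma_*$ from $\Gamma_{\rm ray}$.

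**Theorem 5.** *On the unit sphere $\mathbb S^2$, we have $\Gamma_{\rm ray}(T)=T/2+O(1)$. If $V=0$, then also $\Gamma_*(T)=T/2+O(1)$. If the Poisson bracket $\{\bar V,\bar a\}$ is not identically zero, then*
$$\limsup_{T\to\infty}\Gamma_*(T)/T<1/2.$$

*Proof.* Rays are $2\pi$-periodic, so $\int_Ia(\Phi_tz)\,dt=\bar a(z)|I|+O(1)$, with $\bar a\ge a_->0$. This proves the first statement.

If $V=0$, the distinct numbers $\pm\sqrt{k(k+1)}$ are at least $1$ apart. For frequencies $\alpha_j$ with this separation, Hilbert's inequality [18] gives
$$\int_I\Big|\sum_jc_je^{i\alpha_jt}\Big|^2dt=(|I|+O(1))\sum_j|c_j|^2.$$
Applying it at each point of $\mathbb S^2$ yields $E_I(\phi)=(|I|+O(1))\,e(\phi)$, where $e$ now runs over all eigenspaces. The second statement follows from (5).

For the third, let $\omega:=\sqrt{k(k+1)}$. Let $F_k$ be the spectral subspace of $\Lambda^2$ for the interval $[\omega^2,\omega^2+\|V\|_\infty]$. These intervals contain the whole spectrum, and the gaps next to the $k$-th one have size comparable to $k$. Hence every unit vector of $F_k$ is within $O(1/k)$ of a spherical harmonic of degree $k$, and conversely.

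For a pseudodifferential operator $P$ of order $0$ with principal symbol $p$, set
$$\bar P:=\frac1{2\pi}\int_0^{2\pi}e^{it\Lambda_0}Pe^{-it\Lambda_0}dt,\qquad\Lambda_0:=\sqrt{-\Delta+1/4}.$$
This operator commutes with $\Delta$ and has principal symbol $\bar p$. For unit $\psi\in F_k$,
$$\langle P\psi,\psi\rangle=\langle\bar P\psi,\psi\rangle+O(1/k).\tag{10}$$

Take unit $\psi_k\in F_k$, and let $\psi(s):=e^{-is\omega\Lambda^2}\psi_k$. Since $\Lambda-\omega=O(1/k)$ on $F_k$,
$$\frac d{ds}\langle\bar P\psi,\psi\rangle=\omega\langle i[V,\bar P]\psi,\psi\rangle=\langle P'\psi,\psi\rangle+O(1/k),\qquad P':=i[V,\bar P]\Lambda.\tag{11}$$
The operator $P'$ has order $0$, and its averaged symbol on $S^*\mathbb S^2$ is $\{\bar V,\bar p\}$. In particular, the derivative in (11) is bounded uniformly in $k$.

The bracket $\{\bar V,\bar a\}$ is odd under $\xi\mapsto-\xi$, so it takes a value $-\delta<0$ at some $z$. Choose $\psi_k$ within $O(1/k)$ of the normalized highest weight harmonics that concentrate on the orbit of $z$. Apply (10) and (11) first to $P=a$ and then to the resulting $P'$. Uniformly for $0\le s\le1$, as $k\to\infty$, this gives
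$$\langle a\psi(s),\psi(s)\rangle=\bar a(z)-\delta s+O(s^2)+o(1).$$

On $F_k$, we have $\Lambda=\omega+(\Lambda^2-\omega^2)/(2\omega)+O(k^{-3})$. So $U(2\omega^2s)\psi_k$ equals $\psi(s)$ up to a phase and an error $O(1/k)$.

Fix $s_0\in(0,1)$, and choose $k=k(T)$ with $T/(2\omega^2)\to s_0$. For $\Gamma=(\frac12-\varepsilon)T$, estimate (2) gives
$$\frac{E_{I_1}(\psi_k)-E_{I_2}(\psi_k)}T\ge\frac{\delta s_0}4-Cs_0^2-2\varepsilon\|a\|_\infty-o(1).$$
Choosing $s_0$ and then $\varepsilon$ small, we get $\rho_{\rm P2}>1$ for all large $T$. ∎

For instance, take $a=1+x_1^2$ and $V=\kappa x_2^2$, with any $\kappa>0$. On the great circle with unit normal $\mathsf n$, the average of $x_j^2$ is $(1-\mathsf n_j^2)/2$. The bracket is therefore $\pm\kappa\,\mathsf n_1\mathsf n_2\mathsf n_3$, which is not identically zero.

We have not treated domains with boundary. The exponential estimate also remains open for $n\ge3$, where only (F4) is missing from our proof. It would be of interest to know, too, whether the choice of interface affects numerical implementations of the Hilbert Uniqueness Method [16] in the same way after discretization.
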